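\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{definition}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\bI{\mathbf{I}}
\def\bW{\mathbf{W}}
\def\bP{\mathbf{P}}
\def\bbb{\mathbf{b}}
\def\bw{\mathbf{w}}
\def\be{\mathbf{e}}
\def\cN{\mathcal{N}}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{\bf Limits of Deep ReLU Networks and\\ Deep Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Zhang proved that a ReLU network converges, as its depth tends to infinity, when its layers are summable perturbations of the identity. We study which functions are limits of infinitely deep networks. The main result states that every nonnegative map on the unit cube with Lipschitz constant less than one is exactly the uniform limit of a single ReLU network with orthogonal weight matrices. The width depends only on the input and output dimensions, and the distances from the layers to the identity can be kept below any prescribed positive sequence with divergent sum. Consequently, the finite-dimensional limits of networks with bounded products of spectral norms are precisely the nonnegative Lipschitz maps. Both hypotheses are sharp. The result fails at Lipschitz constant one, and summability forces additional smoothness of the limit, whatever the widths. We obtain the same description for single-channel convolutional networks with centered masks of a fixed length. Without the bound on the norms, such networks with one-sided masks represent all continuous functions uniformly and all measurable functions almost everywhere, subject to nonnegativity.
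\end{abstract}

\section{Introduction}

A deep neural network builds a function by composing many simple layers, much as a series builds one by adding many simple terms. The mathematical theory of such networks is largely concerned with approximation. For each accuracy one looks for a finite network, and a higher accuracy usually calls for a different network. We refer to the survey \cite{DeVore}, to \cite{Zhou} for convolutional neural networks (CNNs), and to \cite{ZSX} for layer-wise approximation.

Xu and Zhang took Fourier series as a model and asked when a single infinite sequence of layers converges. They proved convergence when the weight matrices are summable perturbations of the identity and the bias vectors are summable, first for a fixed width \cite{XZ1} and then for increasing widths and CNNs \cite{XZ2}. Residual networks and other activation functions were treated in \cite{HXZ,HZ,XZ3}. The theory of series has a second basic question, that of representation: which functions are limits? To our knowledge, this has not been answered for networks whose layers tend to the identity, or for networks whose products of weight norms stay bounded.

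The latter condition appears in \cite[Theorem 5.1]{XZ2}, and it is the standard way to certify that a network is stable under perturbations of its input. Its effect on expressive power has been studied at length. Obstructions for ReLU networks were found in \cite{Anil,Huster,Neumayer}, and Anil, Lucas and Grosse \cite{Anil} asked whether networks with a sorting activation and weights of spectral norm at most one approximate all $1$-Lipschitz functions. Goujon \cite{Goujon} and Murari, Furuya and Sch\"onlieb \cite{Murari} recently proved such density, even for ReLU networks and vector-valued maps. These are the results closest to ours. Density does not imply representation, however. The function $|x-1/2|$ is approximated by these networks, and we shall see that it is the limit of none of them.

We answer the representation question as follows. Require the $n$-th layer to be within $\varepsilon_n$ of the identity. If $\sum\varepsilon_n<\infty$, then every limit has more than one derivative in an integral sense, and some $C^1$ functions are missed. If $\sum\varepsilon_n=\infty$, then every nonnegative map with Lipschitz constant less than one is the uniform limit of one network with orthogonal weights and a fixed width (Theorem \ref{main}). Thus the summability condition of Xu and Zhang is the exact threshold for representation, and bounded products of spectral norms produce exactly the Lipschitz maps. We also prove the corresponding result for CNNs.

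The main difficulty is that a layer of norm one cannot increase distances. If some layer brings two inputs closer together than their target values are, no later layer can repair the damage. Each hidden layer must therefore keep all pairs of points, at all scales, at least as far apart as the nonsmooth target does, while the hidden layers converge to that target. Our first step is to approximate smooth contractions in the Lipschitz norm, with control of all the intermediate layers. Our second step is to construct, in a fixed dimension, smooth contractions that are uniformly close to the target and majorize all of its distances. For this we use the spirals of Nash \cite{Nash} on many widely separated scales.

Section 2 fixes the notation. Section 3 proves that summability forces smoothness. Sections 4 and 5 carry out the two steps just described, and Section 6 derives the representation theorem from them. Section 7 is devoted to CNNs.

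\section{Deep Neural Networks and Convolutional Neural Networks}

Let $K:=[0,1]^d$, and let $\sigma(t):=\max(t,0)$ act on vectors componentwise. Given widths $d=m_0\le m_1\le\cdots$, weight matrices $\bW_n\in\bR^{m_n\times m_{n-1}}$ and bias vectors $\bbb_n\in\bR^{m_n}$, the deep ReLU network is the sequence
\begin{equation}\label{dnn}
\cN_0(x):=x,\qquad \cN_n(x):=\sigma(\bW_n\cN_{n-1}(x)+\bbb_n),\quad x\in K.
\end{equation}
We always regard $\bR^k$ as a subspace of $\bR^{k'}$ for $k'\ge k$, and of $\ell^p$, by appending zeros. The matrix of the first inclusion is $\bI_{k',k}$, and we put
$$
\bP_n:=\bW_n-\bI_{m_n,m_{n-1}}.
$$
As in \cite{XZ2}, the network converges pointwise to $\cN$ if $\|\cN_n(x)-\cN(x)\|_p\to0$ for each $x\in K$, and uniformly if this holds uniformly in $x$. We take $p=2$ unless stated otherwise. Limits have nonnegative components, so we consider targets $f:K\to[0,\infty)^{d'}$. A bounded target of arbitrary sign is reduced to this case by a constant bias in the output layer.

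We write $|\cdot|$ for the Euclidean norm, $\|A\|_p$ for the induced matrix norm, and $\|A\|:=\|A\|_2$. For a map $u$, the symbols $\|u\|_\infty$, $\Lip(u)$ and $Du$ denote the supremum of $|u|$, the Euclidean Lipschitz constant and the Jacobian matrix. We set $\|u\|_{\Lip}:=\|u\|_\infty+\Lip(u)$. For a pair of points $x,y$ we abbreviate
$$
\Delta x:=x-y,\qquad \Delta u:=u(x)-u(y).
$$
A map on a closed cube is smooth if it is $C^\infty$ on a neighborhood of the cube. Since $\sigma$ is $1$-Lipschitz,
\begin{equation}\label{product}
\Lip(\cN_n)\le\prod_{i=1}^n\|\bW_i\|.
\end{equation}
We shall use the theorem of Kirszbraun \cite{Kirszbraun}: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same Lipschitz constant.

To describe CNNs, we use finitely supported sequences indexed by $\bZ$. The unit sequences are denoted by $\be_k$, and $(y*\bw)_k:=\sum_j\bw_jy_{k-j}$. The input occupies the positions $1,\dots,d$, and
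\begin{equation}\label{cnn}
\cN_0(x):=x,\qquad \cN_n(x):=\sigma(\cN_{n-1}(x)*\bw^{(n)}+\bbb_n).
\end{equation}

\begin{definition}{\bf (One-sided and centered CNNs)}
The network \eqref{cnn} is a one-sided CNN of order $s$ if $\bw^{(n)}$ is supported in $[0,s]$ and $\bbb_n$ in $[1,d+ns]$ for all $n$. It is a centered CNN of order $s$ if $\bw^{(n)}$ is supported in $[-s,s]$ and $\bbb_n$ in $[1-ns,d+ns]$ for all $n$.
\end{definition}

One-sided CNNs are the networks of \cite{XZ2,Zhou}. Shifting the $n$-th layer by $ns$ turns a centered CNN into a one-sided CNN of order $2s$. The two architectures thus differ only in how the layers are aligned when the limit is taken. After the positions are enumerated suitably, both have the form \eqref{dnn}, with
\begin{equation}\label{masknorm}
\|\bP_n\|_p\le\|\bw^{(n)}-\be_0\|_1,\qquad
\|\bW_n\|\le\|\bw^{(n)}\|_*:=\max_{\omega\in\bR}\Bigl|\sum_k\bw^{(n)}_ke^{ik\omega}\Bigr|.
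\end{equation}

\section{Smoothness of Limits under the Summability Condition}

By \cite[Theorem 5.2]{XZ2}, the network \eqref{dnn} converges if $\sum\|\bP_n\|_p$ and $\sum\|\bbb_n\|_p$ are finite. The limit is then Lipschitz. We show in this section that it is in fact smoother.

For $p=\infty$, a depth-independent bound on the variation of the derivative was found in \cite{Huster}. It is also known that composition with $\sigma$ is bounded on Besov spaces over $L^p$ of positive order less than $1+1/p$, \cite{BM,Oswald}. That fact cannot be iterated over infinitely many layers, because it loses a constant at each layer. We use instead a one-sided quantity that $\sigma$ does not increase.

Fix $1\le p\le\infty$. Put $q:=p$ if $p<\infty$ and $q:=1$ if $p=\infty$, and fix $1<\alpha<1+1/q$. For a $2$-periodic map $g=(g_i):\bR\to\bR^k$, let $\|g\|_{p,q}$ be the $\ell^p$ norm of the vector with entries $\|g_i\|_{L^q[0,2]}$. Every matrix $A$ satisfies
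\begin{equation}\label{tensor}
\|Ag\|_{p,q}\le\|A\|_p\|g\|_{p,q}.
\end{equation}
This follows from Fubini's theorem if $p<\infty$, and from the row sum formula for $\|A\|_\infty$ if $p=\infty$. Let $\delta_h^2g(t):=g(t+h)-2g(t)+g(t-h)$ and $y_\pm:=\sigma(\pm y)$, and define
$$
[g]:=\sup_{h>0}h^{-\alpha}\|\delta_h^2g\|_{p,q},\qquad
[g]_\pm:=\sup_{h>0}h^{-\alpha}\|(\delta_h^2g)_\pm\|_{p,q}.
$$
If $g$ is continuous and piecewise affine, then $\|\delta_h^2g\|_{p,q}=O(\min\{h^{1+1/q},1\})$, so these quantities are finite.

\begin{lemma}\label{onesided}
There is a constant $C_0$, depending only on $q$ and $\alpha$, such that $[g]\le C_0[g]_-$ for all continuous, piecewise affine, $2$-periodic maps $g$.
\end{lemma}
\begin{proof}
For each integer $l\ge1$ we have $\delta_{lh}^2g=\sum_{|j|<l}(l-|j|)\,\delta_h^2g(\cdot+jh)$. Hence, componentwise,
$$
\sum_{|j|<l}(l-|j|)(\delta_h^2g)_+(\cdot+jh)\le(\delta_{lh}^2g)_++\sum_{|j|<l}(l-|j|)(\delta_h^2g)_-(\cdot+jh).
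$$
The $q$-th power of a sum of nonnegative numbers is at least the sum of their $q$-th powers. Moreover, $\sum(l-|j|)^q\ge l^{q+1}/(q+1)\ge 2^{-q}l^{q+1}$ and $\sum(l-|j|)=l^2$. Taking norms, we obtain
$$
\tfrac12l^{1+1/q}[g]_+\le l^\alpha[g]_++l^2[g]_-.
$$
Choose $l$ with $l^{1+1/q}\ge4l^\alpha$. Then $[g]_+\le4l[g]_-$, and $C_0:=4l+1$ will do.
\end{proof}

\begin{theorem}\label{smooth}
Suppose that the network \eqref{dnn} satisfies $\sum_n\|\bP_n\|_p<\infty$ and converges pointwise, and let $g$ be a component of its limit. Let $\gamma:\bR\to K$ be even, $2$-periodic and affine on $[0,1]$. Then there is a constant $C$ such that
$$
\|\delta_h^2(g\circ\gamma)\|_{L^q[0,2]}\le Ch^\alpha\quad\mbox{for all }h>0.
$$
\end{theorem}
\begin{proof}
Real numbers $a,b,c$ satisfy
$$
\sigma(a)-2\sigma(b)+\sigma(c)\ge\sigma(a+c)-\sigma(2b)\ge-(a-2b+c)_-.
$$
Therefore $\sigma$ does not increase $[\,\cdot\,]_-$. Let $g_n:=\cN_n\circ\gamma$. Second differences annihilate the bias vectors, so \eqref{tensor} and Lemma \ref{onesided} give
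$$
[g_n]_-\le[g_{n-1}]_-+\|\bP_n\|_p[g_{n-1}]\le(1+C_0\|\bP_n\|_p)[g_{n-1}]_-.
$$
It follows that $[g_n]\le C_0[\gamma]_-\exp(C_0\sum_i\|\bP_i\|_p)$ for all $n$. Fatou's lemma completes the proof.
\end{proof}

The limit $\sigma(x_1-1/2)$ shows that no exponent above $1+1/q$ is possible. By \eqref{masknorm}, the theorem applies to all CNNs with $\sum\|\bw^{(n)}-\be_0\|_1<\infty$, and in particular to those of \cite[Theorem 6.1]{XZ2}.

\begin{corollary}\label{missed}
The function
$$
f_0(x):=1+\frac18\sum_{j=1}^\infty j^{-2}2^{-j}\cos(2^j\pi x_1)
$$
is positive and of class $C^1$, and $\Lip(f_0)<1$. For no $p\in[1,\infty]$ is it a component of the limit of a network with $\sum_n\|\bP_n\|_p<\infty$.
\end{corollary}
\begin{proof}
The differentiated series converges uniformly and is bounded by $\pi^3/48<1$. Take $\gamma(t)=(t,0,\dots,0)$ on $[0,1]$. For $h=2^{-j}$,
$$
\int_0^2\delta_h^2(f_0\circ\gamma)(t)\cos(2^j\pi t)\,dt=-\frac{h}{2j^2},
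$$
which is not $O(h^\alpha)$.
\end{proof}

\section{Finite Products of Elementary Maps}

We turn to the construction of networks with a prescribed limit. It is convenient to work first with three simple operations, and to convert them into layers in Section 6. We fix
\begin{equation}\label{width}
\nu:=2d(d+1),\qquad N:=d+2d'+\nu,\qquad m:=4N+2.
\end{equation}

\begin{definition}{\bf (Elementary maps and chains)}
An elementary map of $\bR^k$ is a rotation in $SO(k)$, a translation, or a cut, which replaces one coordinate $y_i$ by $\sigma(y_i)$. A state is a Lipschitz map $z:K\to\bR^m$. A chain is a finite or infinite sequence of states, each obtained from the preceding one by composition with an elementary map.
\end{definition}

Elementary maps are $1$-Lipschitz and piecewise affine. The nearest point projection onto a closed half-space is a product of elementary maps. A block of components of a state can be {\it erased}, by translating them until they are nonpositive and then cutting them. While this is done, the size of the block stays within a constant multiple of its initial size.

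We begin with uniform approximation. Apart from the bound on the dimension, the next lemma is the density theorem of \cite{Goujon,Murari}. We need a dimension that is independent of the accuracy, and so we include a proof. It applies Moreau's catching-up scheme \cite{Moreau} to a path of contractions familiar from the Kneser--Poulsen problem \cite{BC}.

\begin{lemma}\label{uniform}
Let $B\subseteq\bR^N$ be compact, let $F:B\to\bR^N$ be $1$-Lipschitz, and let $\eta>0$. There is a product $\Psi$ of elementary maps of $\bR^{2N+1}$ such that $|\Psi(X)-F(X)|\le6\eta$ for all $X\in B$.
\end{lemma}
\begin{proof}
After changing $F$ by at most $\eta/2$, we may assume that $\Lip(F)<1$. Choose $R$ so large that $\zeta(X):=(R^2-|X|^2+|F(X)|^2)^{1/2}$ is positive and within $\eta$ of $R$ on $B$. Put
$$
\xi(X):=(X,\zeta(X)),\qquad p_t(X):=(\xi(X)\cos t,\ F(X)\sin t),\quad 0\le t\le\pi/2.
$$
Since $|\xi|^2-|F|^2$ is constant, the derivative $\dot p_t$ with respect to $t$ satisfies
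\begin{equation}\label{sweep}
\dot p_t(X)\cdot(p_t(X')-p_t(X))=\tfrac12\sin t\cos t\,\bigl(|\xi(X')-\xi(X)|^2-|F(X')-F(X)|^2\bigr).
\end{equation}
Fix an $\eta$-net $X_1,\dots,X_L$ of $B$. Fix also $0<t_0<t_1<\pi/2$ with $\|p_{t_0}-p_0\|_\infty\le\eta$ and $\|p_{t_1}-p_{\pi/2}\|_\infty\le\eta$. For $t\in[t_0,t_1]$, consider the half-spaces
$$
H_i(t):=\{y:\ \dot p_t(X_i)\cdot(y-p_t(X_i))\ge0\},\quad 1\le i\le L.
$$
For such $t$ and distinct points of the net, \eqref{sweep} has a positive lower bound. Hence, for all small $\tau>0$, the half-space $H_i(t)$ contains $p_t(X_j)$ and $p_{t-\tau}(X_j)$ whenever $j\ne i$. The projection onto $H_j(t)$ sends $p_t(X_j)-\tau\dot p_t(X_j)$ to $p_t(X_j)$. It follows that the product of the $L$ projections sends each $p_{t-\tau}(X_j)$ to within $O(\tau^2)$ of $p_t(X_j)$.

Compose these products along a partition of $[t_0,t_1]$ with step $\tau$. The errors add, because the projections are $1$-Lipschitz, so $p_{t_0}(X_j)$ is sent to within $O(\tau)$ of $p_{t_1}(X_j)$. Precede this map by the translation $(X,0,0)\mapsto(X,R,0)$, and follow it by a rotation taking $(0,0,Y)$ to $(Y,0,0)$. The resulting map $\Psi$ has error at most $3\eta+O(\tau)$ on the net, and at most $5\eta+O(\tau)$ on $B$.
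\end{proof}

Uniform approximation says nothing about short distances, and the intermediate states in Lemma \ref{uniform} move far from the initial one. Averaging over translates removes both defects.

\begin{theorem}\label{average}
Let $u:K\to\bR^N$ be Lipschitz, and let $F:\bR^N\to\bR^N$ be $1$-Lipschitz and smooth near $u(K)$. For each $\eta>0$ there is a finite chain from $u$ to a map $\tilde u:K\to\bR^N$ such that
$$
\|\tilde u-F\circ u\|_{\Lip}\le\eta,
$$
and such that every state $z$ of the chain satisfies $\|z-u\|_\infty\le\|F\circ u-u\|_\infty+\eta$.
\end{theorem}
\begin{proof}
We first define $\tilde u$. Let $\eta'>0$ be small. Choose a smooth probability density $\psi$, supported in the ball of radius $\eta'$, such that $F*\psi-F$ and its derivative have norm at most $\eta'$ on $u(K)$. Apply Lemma \ref{uniform} on a large ball, and let $\Phi:\bR^N\to\bR^N$ consist of the first $N$ components of $\Psi$ restricted to $\bR^N$. Since $D(\Phi*\psi-F*\psi)=(\Phi-F)*D\psi$, we can arrange that $|\Phi-F|\le\eta'$ on the ball, and that $\Phi*\psi-F$ and its derivative have norm at most $2\eta'$ on $u(K)$. By the chain rule and the convexity of $K$,
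\begin{equation}\label{mollified}
\|(\Phi*\psi)\circ u-F\circ u\|_{\Lip}\le2\eta'(1+\Lip(u)).
\end{equation}

Let $Y$ be a random vector with density $\psi$, and let $Y'$ be its rounding to the grid $\rho\bZ^N$. Then $Y'$ takes finitely many values $y_1,\dots,y_L$, with positive probabilities $a_k=O(\rho^N)$. Put $\bar\Phi:=\sum_ka_k\Phi(\cdot-y_k)$. The matrix $D\Phi$ is bounded, and it is locally constant outside finitely many hyperplanes. Thus $D\Phi(X-Y)=D\Phi(X-Y')$ unless $X-Y$ is within $\sqrt N\rho$ of one of these hyperplanes. That event has probability $O(\rho)$, uniformly in $X$. Taking expectations shows that $\|\bar\Phi-\Phi*\psi\|_{\Lip}=O(\rho)$ on $\bR^N$. In view of \eqref{mollified}, the map
$$
\tilde u:=\bar\Phi\circ u=\sum_{k=1}^La_ku_k,\qquad u_k:=\Phi(u-y_k),
$$
satisfies the first assertion if $\eta'$ and then $\rho$ are small enough. We may also assume that
$$
\|u_k-u\|_\infty\le E:=\|F\circ u-u\|_\infty+\eta/2,\quad 1\le k\le L.
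$$

We next compute this sum one term at a time. For a map $z$, let $\mathcal G(z)$ be the kernel $z(x)\cdot z(y)$. If two states have the same kernel and their last components vanish, then a rotation takes one to the other. Indeed, an orthogonal map does so, and its determinant can be corrected in the last coordinate. For $a,b\ge0$ with $a+b>0$ and $v:K\to\bR^N$, define a map into $\bR^{2N}$ by
$$
Z(a,b,v):=(a+b)^{-1/2}\bigl(au+bv,\ \sqrt{ab}\,(v-u)\bigr).
$$
Direct computation gives
\begin{equation}\label{Z}
\mathcal G(Z(a,b,v))=a\,\mathcal G(u)+b\,\mathcal G(v),\qquad
|Z(a,b,v)-\sqrt{a+b}\,u|=\sqrt b\,|v-u|.
\end{equation}
Let $s_k:=a_1+\dots+a_k$ and $v_k:=s_k^{-1}\sum_{i\le k}a_iu_i$, with $s_0:=0$ and $v_0:=u$. Let $r_k:=(s_{k-1}a_k/s_k)^{1/2}(u_k-v_{k-1})$, so that
\begin{equation}\label{merge}
s_{k-1}\mathcal G(v_{k-1})+a_k\mathcal G(u_k)=s_k\mathcal G(v_k)+\mathcal G(r_k).
\end{equation}
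Write $\bR^m=\bR^{2N}\times\bR^{2N+1}\times\bR$ and keep the last coordinate equal to zero. For $k=1,\dots,L$ we pass through the states
$$
\begin{aligned}
\bigl(Z(1-s_{k-1},s_{k-1},v_{k-1}),\,0\bigr)
&\to\bigl(Z(1-s_k,s_{k-1},v_{k-1}),\,\sqrt{a_k}\,u\bigr)\\
&\to\bigl(Z(1-s_k,s_{k-1},v_{k-1}),\,\sqrt{a_k}\,u_k\bigr)\\
&\to\bigl(Z(1-s_k,s_k,v_k),\,r_k\bigr)\ \to\ \bigl(Z(1-s_k,s_k,v_k),\,0\bigr).
\end{aligned}
$$
The first and third arrows are rotations, by \eqref{Z} and \eqref{merge}, and the fourth is an erasure. The second arrow acts on the second block only. It translates by $-\sqrt{a_k}\,y_k$, applies the factors of $\Psi$ with all translations multiplied by $\sqrt{a_k}$, and erases the last $N+1$ components of the block.

This chain leads from $u$ to $v_L=\tilde u$. Throughout the $k$-th round the second block is $O(\sqrt{a_k})$, with a constant independent of $k$ and $\rho$. By \eqref{Z}, the first block is within $E+O(a_k)$ of $u$. The second assertion follows for small $\rho$.
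\end{proof}

\section{Infinite Products of Elementary Maps}

The purpose of this section is to construct an infinite chain that converges to a given map with Lipschitz constant less than one. We need the following version of Nash's spirals \cite{Nash}.

\begin{lemma}\label{spiral}
Let $Q\subseteq\bR^d$ be a closed cube, and let $M$ be a smooth map from $Q$ to the symmetric positive definite $d\times d$ matrices. For each $\eta>0$ there are smooth maps $G:Q\to\bR^\nu$ and $\Gamma:Q\to\bR^{\nu\times d}$ such that
$$
|G|\le\eta,\qquad \|DG-\Gamma\|\le\eta,\qquad \Gamma^T\Gamma=M^2\quad\mbox{on }Q.
$$
\end{lemma}
\begin{proof}
For $0\le j\le d$, take the grid of open cubes of side $r$ with vertices in $r\bZ^d+\frac{jr}{d+1}(1,\dots,1)$. Each coordinate of a point lies on the walls of at most one of these grids, so the $d+1$ grids cover $\bR^d$. For each cube $C$ that meets $Q$, choose a point $x_C\in C\cap Q$ and a function $\chi_C\in C_c^\infty(C)$, in such a way that $\sum_C\chi_C^2=1$ on $Q$.

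The map $\Theta(y):=(\cos y_i,\sin y_i)_{i=1}^d$ satisfies $D\Theta^TD\Theta=\bI$. Let $G:=(G_0,\dots,G_d)$, where
$$
G_j(x):=\rho\sum_{C\mbox{\scriptsize\ in grid }j}\chi_C(x)\,\Theta(M(x_C)x/\rho).
$$
The cubes of one grid are disjoint. Hence, for fixed $r$, we have $G=O(\rho)$ and
$$
DG^TDG=\sum_C\chi_C^2M(x_C)^2+O(\rho).
$$
Choose first $r$ and then $\rho$ so small that $|G|\le\eta$, and that $\tilde M:=(DG^TDG)^{1/2}$ is invertible and within $\eta$ of $M$. The matrix $DG\,\tilde M^{-1}$ has orthonormal columns, so $\Gamma:=DG\,\tilde M^{-1}M$ has the required properties.
\end{proof}

The next theorem is the central step of the paper. Mollifying a Lipschitz map shortens distances below the scale of the mollifier. Spirals restore the very short distances, but not those at the intermediate scales. We therefore mollify only a small fraction of the map at a time, each fraction at a much finer scale than the one before. Any given pair of points is then harmed by essentially one fraction only.

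\begin{theorem}\label{majorant}
Let $h:\bR^d\to\bR^{d'}$ satisfy $\Lip(h)\le\lambda<1$, let $Q\subseteq\bR^d$ be a closed cube, and let $\eta>0$. There are a smooth map $U:Q\to\bR^N$ and a constant $c>0$ such that, on $Q$,
\begin{equation}\label{majoranteq}
|U-h|\le\eta,\qquad |\Delta h|+c|\Delta x|\le|\Delta U|\le|\Delta x|,\qquad |DU\,v|>\lambda|v|\ \mbox{ for }v\ne0.
\end{equation}
\end{theorem}
\begin{proof}
Fix $\mu\in(\lambda,1)$. For a pair $x,y\in Q$, put
$$
\kappa_t:=t\mu^2|\Delta x|^2+(1-t)|\Delta h|^2,\quad 0\le t\le1,
$$
which is nondecreasing in $t$. Choose $t_0\in(0,1)$ so small that
$$
U_0(x):=\bigl(\sqrt{1-t_0}\,h(x),\ \sqrt{t_0}\,\mu x,\ 0\bigr)\in\bR^N
$$
is within $\eta/2$ of $h$ on $Q$. Let $J$ be a large integer, $\tau:=(1-t_0)/J$ and $t_j:=t_0+j\tau$.

For $0\le j\le J$ we construct a number $r_j>0$ and smooth maps $S_j$, $A_j$, $B_j$ on $Q$, with values in $\bR^N$, $\bR^{N\times d}$ and $\bR^{N\times d'}$, such that $U_j=S_j+B_jh$ has the following properties.
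\begin{itemize}
\item[(a)] $|A_jv+B_jw|^2=t_j\mu^2|v|^2+(1-t_j)|w|^2$ for all $v\in\bR^d$ and $w\in\bR^{d'}$.
\item[(b)] $|\Delta U_j-A_j(x)\Delta x-B_j(x)\Delta h|\le j\tau^2|\Delta x|$ whenever $|\Delta x|\le r_j$.
\item[(c)] For every pair, $|\Delta U_j|$ is within $(\sqrt{2\tau}+j\tau^2)|\Delta x|$ of the interval $[\sqrt{\kappa_{t_0}},\sqrt{\kappa_1}]$.
\item[(d)] $|U_j-U_0|\le j\tau^2$.
\end{itemize}
For $j=0$ these hold with $r_0=1$ and constant matrices $A_0$, $B_0$.

Suppose that they hold for some $j<J$, and write $t:=t_j$. By (a), the columns of $A_j$ and $B_j$ span a space of dimension $d+d'$ at each point. The orthogonal complements form a smooth vector bundle of rank $d'+\nu$, which is trivial because a cube is contractible. Choose a smooth orthonormal frame of this bundle, and arrange it in matrices $V_1$ and $V_2$ with $d'$ and $\nu$ columns. Put
$$
\theta:=\frac{\tau}{1-t}\in(0,1],\qquad R:=\theta B_j+\sqrt{\tau(1-\theta)}\,V_1,\qquad T:=\sqrt\tau\,V_2,\qquad B_{j+1}:=B_j-R.
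$$
Then $R^TR=R^TB_j=\tau\bI$. Consequently, $A_j$, $B_{j+1}$, $R$ and $T$ have mutually orthogonal ranges, and
\begin{equation}\label{frames}
|A_jv+B_{j+1}w+Rw'+Tw''|^2=t\mu^2|v|^2+(1-t-\tau)|w|^2+\tau|w'|^2+\tau|w''|^2.
\end{equation}

With $R$, $T$ and $r_j$ now fixed, let $\eta'>0$ be small. Take a mollification $\tilde h$ of $h$ with $|\tilde h-h|\le\eta'$. It satisfies $\|D\tilde h\|\le\lambda$. Let $G$ and $\Gamma$ be given by Lemma \ref{spiral}, with accuracy $\eta'$ and $M:=(\mu^2\bI-D\tilde h^TD\tilde h)^{1/2}$. We may assume that $\Lip(G)\le\mu+\eta'\le1$. Define
$$
S_{j+1}:=S_j+R\tilde h+TG,\qquad A_{j+1}:=A_j+R\,D\tilde h+T\Gamma,
$$
so that
$$
U_{j+1}=U_j+R(\tilde h-h)+TG.
$$
Property (a) for $j+1$ follows from \eqref{frames}, since $|D\tilde h\,v|^2+|\Gamma v|^2=\mu^2|v|^2$. We have $|U_{j+1}-U_j|\le2\eta'$. For small $\eta'$ this gives (d), and it also gives (c) for the pairs with $|\Delta x|>r_j$.

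Consider a pair with $|\Delta x|\le r_j$, and put
$$
\Lambda:=A_j(x)\Delta x+B_{j+1}(x)\Delta h+R(x)\Delta\tilde h+T(x)\Delta G.
$$
In the expansion of $\Delta U_{j+1}$, the differences $\Delta R$ and $\Delta T$ are multiplied by $(\tilde h-h)(y)$ and $G(y)$, so they contribute $O(\eta')|\Delta x|$. By (b), for small $\eta'$,
\begin{equation}\label{near}
|\Delta U_{j+1}-\Lambda|\le(j+\tfrac12)\tau^2|\Delta x|.
\end{equation}
By \eqref{frames},
$$
|\Lambda|^2=\kappa_t+\tau\bigl(|\Delta\tilde h|^2+|\Delta G|^2-|\Delta h|^2\bigr),
$$
so $|\Lambda|$ is within $\sqrt{2\tau}\,|\Delta x|$ of $\sqrt{\kappa_t}$. This proves (c) for the remaining pairs. Finally, fix $\eta'\le\tau^2/4$ satisfying all the requirements above. Since $\tilde h$ and $G$ are smooth,
$$
|\Lambda-A_{j+1}(x)\Delta x-B_{j+1}(x)\Delta h|\le\eta'|\Delta x|+O(|\Delta x|^2).
$$
Together with \eqref{near}, this gives (b) for a sufficiently small $r_{j+1}\le r_j$. The induction is complete.

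Since $t_J=1$, property (a) shows that $B_J=0$. Hence $U:=U_J=S_J$ is smooth. Note that $J\tau^2\le\tau$. By (d) we have $|U-h|\le\eta/2+\tau$, and by (a) and (b) we have $|DU\,v|\ge(\mu-\tau)|v|$. Moreover, $\sqrt{\kappa_1}=\mu|\Delta x|$, and for $x\ne y$,
$$
\sqrt{\kappa_{t_0}}-|\Delta h|=\frac{t_0(\mu^2|\Delta x|^2-|\Delta h|^2)}{\sqrt{\kappa_{t_0}}+|\Delta h|}\ge\tfrac12t_0(\mu^2-\lambda^2)|\Delta x|.
$$
These estimates and (c) yield \eqref{majoranteq} when $J$ is large enough.
\end{proof}

The states produced by Theorem \ref{average} are not smooth, and their errors persist in all later layers. We therefore need a condition that is stable under such errors and that allows the construction to continue. Fix $f:K\to\bR^{d'}$ with $\Lip(f)<1$.

\begin{definition}{\bf (Admissible maps)}
A Lipschitz map $u:K\to\bR^N$ is admissible if there are a constant $c>0$ and a smooth map $\Pi:\bR^N\to\bR^d$ such that $\|D\Pi\|<1$ on $u(K)$ and, for all pairs in $K$,
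\begin{equation}\label{admissible}
|\Delta u|\ge|\Delta f|+c|\Delta x|,\qquad |\Delta(\Pi\circ u)|\ge|\Delta f|+c|\Delta x|.
\end{equation}
\end{definition}

By the chain rule, $u\mapsto\Pi\circ u$ is continuous for $\|\cdot\|_{\Lip}$. Hence the admissible maps form an open set for this norm. The map $u(x)=x$ is admissible, with $\Pi(X):=\theta(X_1,\dots,X_d)$ and $\Lip(f)<\theta<1$.

\begin{lemma}\label{step}
Let $u$ be admissible and let $\eta>0$. There is a $1$-Lipschitz map $F:\bR^N\to\bR^N$, smooth near $u(K)$, such that $F\circ u$ is admissible and $\|F\circ u-f\|_\infty\le\eta$.
\end{lemma}
\begin{proof}
Put $\phi:=\Pi\circ u$. By \eqref{admissible}, $|\Delta f|\le(1-c/\Lip(\phi))|\Delta\phi|$. Kirszbraun's theorem gives $\lambda\in(0,1)$ and $h:\bR^d\to\bR^{d'}$ with $f=h\circ\phi$ and $\Lip(h)\le\lambda$. Let $Q$ be a cube that contains $\phi(K)$ in its interior. Choose $r>0$ such that $\|D\Pi\|\le1$ within distance $2r$ of $u(K)$. Decreasing $\eta$, we may assume that
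$$
\eta\le r/4,\qquad 6\eta\le\frac{cr}{2\Lip(u)},
$$
and that $\Pi$ maps the $\eta$-neighborhood $\Omega$ of $u(K)$ into $Q$. Let $U$ and $c'$ be given by Theorem \ref{majorant}, and put $F:=U\circ\Pi$ on $\Omega$. Then $F\circ u=U\circ\phi$ is within $\eta$ of $f$.

Let $X,X'\in\Omega$. If $|X-X'|\le r$, then $\|D\Pi\|\le1$ on the segment joining them, and so $|F(X)-F(X')|\le|X-X'|$. Otherwise, choose $x,y\in K$ with $|X-u(x)|<\eta$ and $|X'-u(y)|<\eta$. Then $|\Delta x|\ge r/(2\Lip(u))$, and
$$
|F(X)-F(X')|\le|\Delta f|+4\eta\le|\Delta u|-c|\Delta x|+4\eta\le|X-X'|-c|\Delta x|+6\eta\le|X-X'|.
$$
Thus $F$ is $1$-Lipschitz on $\Omega$, and we extend it to $\bR^N$ by Kirszbraun's theorem.

It remains to show that $U\circ\phi$ is admissible. First,
$$
|\Delta(U\circ\phi)|\ge|\Delta f|+c'|\Delta\phi|\ge|\Delta f|+cc'|\Delta x|.
$$
Next, $U$ is a smooth embedding by \eqref{majoranteq}. Near the compact set $U(\phi(K))$, the nearest point projection onto $U(Q)$, followed by $U^{-1}$, is a smooth map. A cutoff turns it into a smooth map $\Pi_1:\bR^N\to\bR^d$ with $\Pi_1\circ U\circ\phi=\phi$. On $U(\phi(K))$, its derivative inverts $DU$ on the tangent space and vanishes on the normal space. Hence $\|D\Pi_1\|<1/\lambda$ there. Choose $\lambda'>\lambda$ such that $\lambda'\|D\Pi_1\|<1$ on this set. Then $\lambda'\Pi_1$ is the required map, because
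$$
|\Delta(\lambda'\Pi_1\circ U\circ\phi)|=\lambda'|\Delta\phi|\ge|\Delta f|+(\lambda'-\lambda)c|\Delta x|.
$$
\end{proof}

\begin{theorem}\label{chain}
If $f:K\to\bR^{d'}$ satisfies $\Lip(f)<1$, then some infinite chain in $\bR^m$ starts at the state $z(x)=x$ and converges uniformly to $f$.
\end{theorem}
\begin{proof}
Let $u_0(x):=x$. Given an admissible $u_k$, apply Lemma \ref{step} with $\eta=2^{-k}$ to obtain $F_k$. Then apply Theorem \ref{average} to $u_k$ and $F_k$, with an accuracy at most $2^{-k}$ and so small that the last state $u_{k+1}$ of the chain is admissible. This is possible because the admissible maps form an open set. We have $\|u_{k+1}-f\|_\infty\le2^{1-k}$. Every state between $u_k$ and $u_{k+1}$ is within $2\|u_k-f\|_\infty+2^{1-k}$ of $f$. The concatenation of these finite chains therefore converges uniformly to $f$.
\end{proof}

\section{Limits of Deep Neural Networks with a Fixed Width}

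We now convert a chain into a network whose layers are close to the identity. Each elementary map will be performed gradually, and the states will be shifted into the positive orthant. For a state $z$, define
$$
o(z)_i:=\max\{0,-\min_Kz_i\},\qquad \hat z:=z+o(z)\ge0.
$$
If $g:K\to\bR^m$ has nonnegative components, then
\begin{equation}\label{offset}
\|\hat z-g\|_\infty\le(1+\sqrt m)\|z-g\|_\infty.
\end{equation}

\begin{definition}{\bf (Motions)}
A motion starting at a state $z$ is a family $z^t$, $0\le t\le1$, of one of three kinds:
\begin{itemize}
\item[(i)] $z^t=e^{tA}z$ for a matrix $A$, called the generator;
\item[(ii)] $z^t=z+tv$ for a vector $v$;
\item[(iii)] $z^t$ is obtained by replacing one component $z_i$ by $\max\{z_i,-(1-t)o(z)_i\}$.
\end{itemize}
In cases (ii) and (iii), the generator is $A:=0$.
\end{definition}

\begin{lemma}\label{motion}
For each motion there is a constant $C>0$ such that, whenever $0\le t\le t+\tau\le1$, some vector $\bbb$ satisfies
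$$
\hat z^{t+\tau}=\sigma(e^{\tau A}\hat z^t+\bbb)\ \mbox{ on }K,\qquad \|e^{\tau A}-\bI\|+|\bbb|\le C\tau.
$$
\end{lemma}
\begin{proof}
The vector $o(z^t)$ is a Lipschitz function of $t$. In case (i) take $\bbb:=o(z^{t+\tau})-e^{\tau A}o(z^t)$, and in case (ii) take $\bbb:=\tau v+o(z^{t+\tau})-o(z^t)$. In both cases $e^{\tau A}\hat z^t+\bbb$ equals $\hat z^{t+\tau}$, which is nonnegative. In case (iii) we have $\hat z^t_i=\sigma(z_i+(1-t)o(z)_i)$. Since $\sigma(\sigma(y)-a)=\sigma(y-a)$ for $a\ge0$, we may take $\bbb:=-\tau o(z)_i\be_i$.
\end{proof}

Suppose that we are given a sequence of motions, the first starting at $z(x)=x$ and each of the others starting where its predecessor ends. Suppose also that $\varepsilon_n>0$ and $\sum\varepsilon_n=\infty$. We {\it traverse} the motions by letting the $n$-th layer advance the time of the current motion by
\begin{equation}\label{schedule}
\tau_n:=\min\{\varepsilon_n/C,\ \tau_*,\ \mbox{the remaining time}\}.
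\end{equation}
Here $C$ is the constant of the current motion, and $\tau_*>0$ may be chosen freely for each motion. Since $\sum_n\min\{\varepsilon_n/C,\tau_*\}=\infty$, each motion is completed after finitely many layers. Every $\cN_n$ equals $\hat z$ for some state $z$ of the current motion.

We can now state and prove the main result.

\begin{theorem}\label{main}
Let $f:[0,1]^d\to[0,\infty)^{d'}$ satisfy $\Lip(f)<1$, and let $\varepsilon_n>0$ satisfy $\sum_n\varepsilon_n=\infty$. There is a deep ReLU network \eqref{dnn} of the fixed width
$$
m=8d^2+12d+8d'+2
$$
such that $\cN_n$ converges to $f$ uniformly on $[0,1]^d$ and
$$
\bW_n^T\bW_n=\bI,\qquad \|\bP_n\|+|\bbb_n|\le\varepsilon_n\quad\mbox{for all }n\ge1.
$$
\end{theorem}
\begin{proof}
The width is that of \eqref{width}. Take the chain of Theorem \ref{chain}. Each of its steps $z\to z'$ is the result of a motion with a skew-symmetric generator and with
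$$
\|z^t-z\|_\infty\le\|z'-z\|_\infty,\quad 0\le t\le1.
$$
This is clear for translations and cuts. A rotation can be written as $e^A$, where $A$ is skew-symmetric with eigenvalues $i\theta$, $|\theta|\le\pi$, and then $|e^{it\theta}-1|\le|e^{i\theta}-1|$.

The states along these motions therefore converge uniformly to $f$. Traverse the motions as in \eqref{schedule}, composing the first weight matrix with $\bI_{m,d}$. The matrices $e^{\tau A}$ are orthogonal, and Lemma \ref{motion} gives the bounds on the layers. Finally, \eqref{offset} with $g=f$ shows that $\cN_n\to f$ uniformly.
\end{proof}

The choice $\varepsilon_n=1/n$ gives $\sum_n(\|\bP_n\|^r+|\bbb_n|^r)<\infty$ for every $r>1$. We record two characterizations that follow from the theorem.

\begin{corollary}\label{characterization}
A map $f:[0,1]^d\to[0,\infty)^{d'}$ is the pointwise limit of a network \eqref{dnn} with $\sup_n\prod_{i=1}^n\|\bW_i\|<\infty$ if and only if it is Lipschitz. In that case,
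$$
\Lip(f)=\inf\Bigl\{\sup_{n\ge1}\prod_{i=1}^n\|\bW_i\|:\ \cN_n\to f\Bigr\}.
$$
Both statements remain true if we require uniform convergence, the fixed width $m$, $\bW_n\to\bI$ and $\bbb_n\to0$.
\end{corollary}
\begin{proof}
One direction follows from \eqref{product}. Conversely, for $L>\Lip(f)$, apply Theorem \ref{main} to $f/L$ with $\varepsilon_n=1/n$, and multiply $\bW_1$ and all the bias vectors by $L$.
\end{proof}

\begin{corollary}\label{threshold}
Let $\varepsilon_n>0$. The networks \eqref{dnn} with $\|\bP_n\|+|\bbb_n|\le\varepsilon_n$ have every $f:[0,1]^d\to[0,\infty)^{d'}$ with $\Lip(f)<1$ among their limits if and only if $\sum_n\varepsilon_n=\infty$.
\end{corollary}
\begin{proof}
Combine Theorem \ref{main} with Corollary \ref{missed}.
\end{proof}

The strict inequality $\Lip(f)<1$ in Theorem \ref{main} cannot be relaxed. The reason is the one given for finite networks in \cite{Anil,Neumayer}.

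\begin{proposition}
The function $|x_1-1/2|$ is not a component of the limit of any network \eqref{dnn} with $\|\bW_n\|\le1$ for all $n$.
\end{proposition}
\begin{proof}
Suppose that it is. Let $a$, $b$, $c$ be the points $(t,0,\dots,0)$ with $t=0,1/2,1$. The distance $|\cN_n(a)-\cN_n(b)|$ is nonincreasing in $n$, starts at $1/2$, and has limit at least $1/2$. Hence it is constant. Now $|\sigma(y)-\sigma(y')|\ge|y-y'|$ implies $\sigma(y)-\sigma(y')=y-y'$. It follows that $\cN_n(a)-\cN_n(b)=\bW_n\cdots\bW_1(a-b)$. The same holds with $c$ in place of $a$. Thus $\cN_n(a)+\cN_n(c)=2\cN_n(b)$ for all $n$, which fails in the limit.
\end{proof}

\section{Limits of Deep Convolutional Neural Networks}

A convolution has far fewer parameters than a general matrix. It can nevertheless act like one on positions whose mutual differences are distinct. For integers $k>D\ge d$, we store the $i$-th component of a vector in $\bR^k$ at the position
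$$
q_i:=i\ \mbox{ for }i\le D,\qquad q_i:=4^i\ \mbox{ for }D<i\le k.
$$
Call a pair of distinct indices {\it free} if at least one of them exceeds $D$. If $i<j$ is a free pair, then $q_j-q_i\in[\frac34q_j,q_j)$. These intervals are disjoint for different $j$ and lie to the right of $D$. Therefore no other ordered pair has the same difference as a given ordered free pair. The definitions of Section 6 apply with $k$ in place of $m$.

\begin{lemma}\label{mask}
Consider a motion in $\bR^k$ such that $e^{\tau A}=a(\tau)\bI+B(\tau)$, where $a(\tau)$ is a scalar and $B(\tau)_{ji}=0$ unless $i,j$ is a free pair. The passage from $\hat z^t$ to $\hat z^{t+\tau}$ is performed by a layer \eqref{cnn} with the mask
$$
\bw:=a(\tau)\be_0+\sum_{i\ne j}B(\tau)_{ji}\,\be_{q_j-q_i}
$$
and with $\|\bw-\be_0\|_1+\|\bbb\|_1\le C\tau$, where $C$ depends only on the motion.
\end{lemma}
\begin{proof}
By the uniqueness of the differences, $\bw_{q_j-q_i}=(e^{\tau A})_{ji}$ for all $i,j$. On the positions $q_j$ the convolution thus acts as $e^{\tau A}$, and there we use the bias of Lemma \ref{motion}. Clearly $\|\bw-\be_0\|_1=O(\tau)$. The convolution is nonzero at no more than $k^3$ other positions, and its values there are $O(\tau)$. At each of these, we let the bias be minus the maximum modulus of the value over $K$. The activation function then returns zero.
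\end{proof}

These masks and biases have the supports required of a CNN of order $4^k$.

\begin{theorem}\label{cnnmain}
Let $f:[0,1]^d\to[0,\infty)^{d'}$ satisfy $\Lip(f)<1$, let $\varepsilon_n>0$ satisfy $\sum_n\varepsilon_n=\infty$, and let $\eta>0$. There is a centered CNN, of an order depending only on $d$ and $d'$, such that
$$
\|\bw^{(n)}-\be_0\|_1+\|\bbb_n\|_1\le\varepsilon_n\ \mbox{ for all }n,\qquad
\sup_n\prod_{i=1}^n\|\bw^{(i)}\|_*\le1+\eta,
$$
and such that $\cN_n$ converges uniformly to $\sum_{i=1}^{d'}f_i\be_i$ in every $\ell^p(\bZ)$.
\end{theorem}
\begin{proof}
Take $k:=m$ and $D:=\max\{d,d'\}$, and put $E_{ij}:=\be_j\be_i^T-\be_i\be_j^T\in\bR^{m\times m}$. Call $A$ a {\it matching matrix} if it is a sum of terms $\pm E_{ij}$ over a partition of $\{1,\dots,m\}$ into free pairs. Such a matrix satisfies $A^2=-\bI$, so that
$$
e^{\theta A}=\bI\cos\theta+A\sin\theta
$$
has the form required in Lemma \ref{mask}. The corresponding mask is $\be_0\cos\theta$ plus an odd sequence with $\ell^1$ norm $m|\sin\theta|$. The Fourier transform of a real odd sequence is purely imaginary. Hence
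\begin{equation}\label{symbol}
\|\bw\|_*\le(1+m^2\theta^2)^{1/2}\le\exp(m^2\theta^2).
\end{equation}

We claim that in the proof of Theorem \ref{main} all generators may be taken to be multiples of matching matrices. Since $m$ is even and $m\ge2D+2$, every free pair $i,j$ belongs to a partition into free pairs. Reversing the signs on all the other pairs gives commuting matching matrices $A$, $A'$ with $A+A'=2E_{ij}$. Thus $e^{\theta E_{ij}}=e^{\theta A/2}e^{\theta A'/2}$. Now fix $\beta\in(0,1)$. For $i<j\le D$, consider
$$
e^{\beta E_{jm}}E_{im}e^{-\beta E_{jm}}=E_{im}\cos\beta\pm E_{ij}\sin\beta.
$$
These matrices and the $E_{ij}$ of the free pairs $i<j$ form a basis of the skew-symmetric matrices. By the inverse function theorem, every rotation sufficiently close to $\bI$ is a product of exponentials of multiples of these basis elements, one for each element, with coefficients of modulus at most $\beta$. It is therefore a product of factors $e^{\theta A}$, with matching matrices $A$ and with $\sum|\theta|\le3m^2\beta$.

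Divide a rotational motion starting at $z$ into sufficiently short pieces, and replace each piece by such a product. The new states stay within $3m^2\beta\|z\|_\infty$ of the old ones. If $\beta\to0$ along the chain, the states still converge uniformly to $f$. This proves the claim.

Traverse the new motions as in \eqref{schedule}, with the layers and constants of Lemma \ref{mask}. Suppose that the $l$-th motion has the generator $\theta_lA$. By \eqref{symbol}, its layers contribute at most $\exp(m^2\theta_l^2\tau_*)$ to any partial product of the norms. Choose its $\tau_*$ so that $m^2\theta_l^2\tau_*\le2^{-l}\log(1+\eta)$. Then all partial products are at most $1+\eta$. Every $\cN_n$ is supported on the $m$ positions $q_i$, so the convergence holds in every $\ell^p(\bZ)$.
\end{proof}

By \eqref{masknorm} and the same scaling as before, the characterization of the limits and the formula for $\Lip(f)$ in Corollary \ref{characterization} hold for centered CNNs of a fixed order. So does the threshold of Corollary \ref{threshold}.

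We finally drop the bound on the norms and return to the one-sided masks with $\bw_0^{(n)}=1$ of \cite[Theorem 6.1]{XZ2}. The construction is much simpler here, because the input can be kept in a register, as in \cite{Hanin}. The last assertion below is a counterpart of Menshov's theorem \cite{Menshov} that every finite measurable function is almost everywhere the sum of a trigonometric series.

\begin{theorem}\label{menshov}
Let $\varepsilon_n>0$ satisfy $\sum_n\varepsilon_n=\infty$, and let $f:[0,1]^d\to[0,\infty)^{d'}$ be continuous, of Baire class one, or Lebesgue measurable. There is a one-sided CNN of order $4^{d+d'+1}$ with
$$
\bw_0^{(n)}=1,\qquad \sum_{j\ge1}|\bw_j^{(n)}|+\|\bbb_n\|_1\le\varepsilon_n\quad\mbox{for all }n,
$$
that converges uniformly, pointwise, or almost everywhere, respectively, and whose limit equals $f$ on $d'$ fixed positions.
\end{theorem}
\begin{proof}
Take $D:=d$ and $k:=d+1+d'$, and write the states as $(x,r,y)\in\bR^d\times\bR\times\bR^{d'}$. For a free pair $i<j$, a multiple of $\be_j\be_i^T$ generates a shear. Lemma \ref{mask} performs it with one-sided masks that satisfy $\bw_0=1$.

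Choose continuous maps $f^l\ge0$ that converge to $f$ in the stated sense. By the universal approximation theorem \cite{Leshno}, there are maps $g^l$ with $\|g^l-f^l\|_\infty\le1/l$ that are finite sums of terms $c\,\sigma(a\cdot x+b)\be_i$. Put $g^0:=0$.

For an integer $J$, we can add $1/J$ times such a term to $y$ as follows. Load $J^{-1/2}(a\cdot x+b)$ into $r$ by shears and a translation, cut $r$, add $J^{-1/2}cr$ to $y_i$ by a shear, and erase $r$. Running $J$ times through the terms of $g^{l+1}-g^l$ leads from $(x,0,g^l)$ to $(x,0,g^{l+1})$. Each state along these motions is uniformly within $O(J^{-1/2})$ of $(x,0,(1-t)g^l+tg^{l+1})$ for some $t\in[0,1]$.

Choose $J=J_l$ so that this error tends to zero as $l\to\infty$, and traverse the motions. By \eqref{offset}, each $\cN_n$ in the $l$-th stage is uniformly within $o(1)$ of $(x,0,(1-t)f^l+tf^{l+1})$ for some $t\in[0,1]$. Hence $\cN_n$ converges to $(x,0,f)$ in the stated sense.
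\end{proof}

The three classes in Theorem \ref{menshov} cannot be enlarged, since each $\cN_n$ is continuous.

We close with the limitations of these results. The proofs give no rate of convergence in the depth, and we have not tried to minimize the width or the order of the masks. The construction of Sections 4 and 5 is Euclidean. We do not know whether every nonnegative Lipschitz map is the limit of a network with $\sup_n\prod_{i\le n}\|\bW_i\|_p<\infty$ when $1<p<\infty$ and $p\ne2$.

\end{document}
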